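# Pooled Random Histograms with Arbitrary Hyperplane Cuts: Consistency and the Exceptional Numbers of Cuts

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

Ruhi (2018) cut the line at $m$ independent points with distribution $G$, pooled the resulting histograms into a kernel estimate (KeRF), and asked whether consistency survives when $G$ has no density. We study this estimate for independent hyperplane cuts in $\mathbb R^d$. Responses are bounded, and the regression function is one that the cuts can resolve, which is automatic when they separate points.

What matters turns out to be the density of the covariate, rather than that of the cuts. If the covariate has a density, or if $d=1$, the estimate is consistent for every $G$ whenever $m\to\infty$ and $m^d/n\to0$. If $d\ge2$, there is a $G$ with a positive density for which no deterministic choice of $m$ is consistent for all data distributions. We determine, for $d\ge2$, the infinite sets of values of $m$ along which the bias can stay away from zero. They are exactly those that meet $O(J/\log J)$ of the first $J$ dyadic blocks. It follows that averaging over dyadic $m$, or selecting $m$ on a validation sample, is consistent for every $G$ and every covariate distribution.

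*Keywords:* Random Forest, Kernel Methods, Hyperplane Cuts, Universal Consistency.

# 1 Introduction

Random histograms can be combined in two ways. A Random Forest averages their predictions, and inherits consistency from them by convexity (Biau, Devroye, & Lugosi, 2008). A Kernel based Random Forest, or KeRF (Scornet, 2016), pools the observations in all the cells containing the query point and takes one average. Pooling gives more weight to heavily populated cells, so convexity no longer applies.

Ruhi (2018) computed the KeRF kernel for $m$ independent cut points with distribution function $G$, namely $(1-|G(x)-G(z)|)^m$. The thesis proves consistency under smoothness assumptions when $G$ has a density. It leaves open singular $G$, directional data, and the choice of $m$ from the data. We ask a question that underlies all three: *when the cuts are independent hyperplanes with an arbitrary distribution, for which numbers of cuts can pooling destroy consistency?*

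## 1.1 Framework

### 1.1.1 Notations and definitions

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has distribution $\mu$. Put $r(x)=\mathbb E[Y\mid X=x]$.

A *cut* is a half-space $H=\{x:\langle u,x\rangle\le c\}$ with $(u,c)\in S^{d-1}\times\mathbb R$. A *cut distribution* is any Borel probability measure $G$ on the cuts. Define
$$\rho(x,z)=G\{H:\mathbb 1_H(x)\ne\mathbb 1_H(z)\}.$$
The map $x\mapsto(H\mapsto \mathbb 1_H(x))$ embeds $(\mathbb R^d,\rho)$ isometrically in $L^1(G)$, so $\rho$ is a separable pseudometric. Its Borel $\sigma$-field $\mathcal B_G$ is generated by the functions $\rho(\cdot,z)$.

Two points share a *cell* if no cut separates them. For $m$ independent cuts this has probability
$$K_m(x,z)=(1-\rho(x,z))^m,$$
which is Ruhi's kernel when $d=1$. The infinite KeRF estimate and its risk are
$$r_{n,m}(x)=\frac{\sum_{i=1}^nY_iK_m(x,X_i)}{\sum_{i=1}^nK_m(x,X_i)},\qquad R_n(m)=\mathbb E\int|r_{n,m}-r|\,d\mu,$$
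with $0/0=0$. A sequence $(m_n)$ is *consistent* if $R_n(m_n)\to0$. For bounded responses this is equivalent to mean squared error consistency.

The *bias* is $R(m)=\lim_nR_n(m)$, which exists by Lemma 2.2. The $j$-th *dyadic block* is $\Delta_j=\{2^j,\dots,2^{j+1}-1\}$, for $j\ge1$.

### 1.1.2 Assumptions

The following hold throughout.

**Assumptions (A):**

- $0\le Y\le1$.
- $r$ has a $\mathcal B_G$-measurable version, which we fix.

The second condition is necessary for consistency, because $r_{n,m}$ is $\mathcal B_G$-measurable. It is automatic if $\rho$ is a metric on a Borel set carrying $\mu$. Indeed, an injective Borel map between standard Borel spaces takes Borel sets to Borel sets (Kechris, 1995, Theorem 15.1). On the line, a strictly increasing distribution function is enough. No continuity of $r$ is assumed.

## 1.2 Earlier results on KeRF and kernel estimates

Scornet (2016) obtained rates for centred and uniform KeRF with uniform $X$ and Lipschitz $r$. For stationary cuts, the kernel is the exponential of a negative multiple of a norm (Balog et al., 2016; O'Reilly & Tran, 2022). Clemens-Sewall and O'Reilly (2026) bound the risk of finite pooled ensembles for Hölder $r$, with rates for stationary tessellations.

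For translation invariant kernels, distribution-free consistency is classical (Devroye & Wagner, 1980; Greblicki, Krzyżak, & Pawlak, 1984). The case $d=1$ below is essentially that theory after a change of variable, and we include it for comparison.

### 1.2.1 Limitations for a general cut distribution

When $d\ge2$, the function $\rho$ is a projective pseudometric of the kind constructed by Busemann (1976), and it need not be comparable to any norm. The results above then say nothing about a general measurable $r$.

In general metric spaces, local averaging can fail (Davies, 1971; Preiss, 1983; Cérou & Guyader, 2006; Collins, Kumari, & Pestov, 2020). Our counterexample borrows from that literature the idea of a hub surrounded by many lighter points. Our task is to realize it with hyperplanes, to show that a covariate density rules it out, and to find how often it can occur.

## 1.3 Outline of paper

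Chapter 2 reduces the risk to the bias of an exponential kernel.

Chapter 3 shows that Lebesgue measure on a convex body has a doubling property with constants independent of $G$. This gives consistency for every $G$ when $X$ has a density (Theorem 3.3).

Chapter 4 treats arbitrary covariates. For $d\ge2$ it characterizes the sets of $m$ on which the bias can persist (Theorem 4.3). It then shows that deterministic choices of $m$ can always be defeated, while averaging and validation cannot (Corollaries 4.4 and 4.5).

# 2 Kernel for hyperplane partitioning

In this chapter we pass to a Poisson number of cuts and collect the estimates that hold for every covariate distribution.

## 2.1 The connection function

The indicator of a half-space is monotone along a segment. Hence
$$\rho(x,z)=\rho(x,w)+\rho(w,z)\qquad\text{for }w\in[x,z].\tag{2.1}$$

Let $\Pi$ be a Poisson process of timed cuts with intensity $dt\otimes G$. Let $A_t(x)$ be the cell of $x$ formed by the cuts up to time $t$. Then
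$$L_t(x,z):=\mathbb P(z\in A_t(x))=e^{-t\rho(x,z)}.$$
For a finite signed measure $\sigma$, write $L_t\sigma(x)=\int L_t(x,z)\,\sigma(dz)$, and define $K_m\sigma$ likewise. The triangle inequality gives, for every probability measure $\lambda$,
$$L_t\lambda(x)\ge L_t(x,w)\,L_t\lambda(w).\tag{2.2}$$
Since $1-\rho^2\le(1-\rho)e^\rho\le1$, we also have
$$(1-m\rho^2)L_m\le K_m\le L_m.\tag{2.3}$$

A *$t$-pair of $\lambda$* is a random pair $(X,Z)$ with density
$$p(x,z)=L_t(x,z)/L_t\lambda(x)$$
with respect to $\lambda\otimes\lambda$. Its first coordinate has distribution $\lambda$. Put $D(t)=\mathbb E[t\rho(X,Z)]$.

**Lemma 2.1.** *For every probability measure $\lambda$ on $\mathbb R^d$:*

1. $\int d\lambda/L_t\lambda\le(1+t)^d$ *and* $\int d\lambda/K_m\lambda\le(1+m)^d$.
2. $D(t)\le d\log(1+t)$. *If $t_j\in\Delta_j$, then* $\sum_{j=1}^JD(t_j)\le4d\log(1+2^J)$.
3. $\int(1-K_m\lambda/L_m\lambda)\,d\lambda\le d\log(1+m)/\sqrt m$.

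*Proof.* (1) Any $m$ half-spaces form at most $\sum_{i\le d}\binom mi\le(1+m)^d$ cells. With a Poisson$(t)$ number of cuts, the expected number of cells is therefore at most $\sum_{i\le d}t^i/i!\le(1+t)^d$. Now $\int\lambda(dx)/\lambda(A_t(x))$ counts the cells of positive mass, and $L_t\lambda(x)=\mathbb E\lambda(A_t(x))$. Jensen's inequality gives the first bound, and the second is proved in the same way.

(2) The function $\Phi(t)=-\int\log L_t\lambda\,d\lambda$ is nondecreasing and concave, with $\Phi(0)=0$ and $D(t)=t\Phi'(t)$. By (1) and Jensen's inequality, $\Phi(t)\le d\log(1+t)$. Concavity gives $D(t)\le\Phi(t)$ and
$$D(t_j)\le2^{j+1}\Phi'(2^j)\le4\big(\Phi(2^j)-\Phi(2^{j-1})\big).$$
Sum over $j$.

(3) By (2.3), the integral is at most $\mathbb E\min\{1,m\rho(X,Z)^2\}\le\sqrt m\,\mathbb E\rho(X,Z)=D(m)/\sqrt m$. □

## 2.2 Asymptotic behavior of $r_{n,m}$

Define
$$T_t=\frac{L_t(r\mu)}{L_t\mu},\qquad\beta(t)=\int|T_t-r|\,d\mu.$$

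**Lemma 2.2.** *The limit $R(m)$ exists, and*
$$|R_n(m)-R(m)|\le2\sqrt{\frac{(1+m)^d}{n}},\qquad|R(m)-\beta(m)|\le\frac{d\log(1+m)}{\sqrt m}.$$

*Proof.* Fix $x$ with $a=K_m\mu(x)>0$. Put $\bar r=K_m(r\mu)(x)/a$ and $\xi_i=K_m(x,X_i)\in[0,1]$. Then
$$r_{n,m}(x)-\bar r=\frac1{na}\sum_i(Y_i-\bar r)\xi_i+(r_{n,m}(x)-\bar r)\Big(1-\frac1{na}\sum_i\xi_i\Big).$$
Since $\mathbb E\xi_i^2\le a$, each term has mean absolute value at most $(na)^{-1/2}$. Integrating and using Lemma 2.1(1) gives the first bound, with $R(m)=\int|\bar r-r|\,d\mu$.

As $K_m\le L_m$, the number $T_m(x)$ is a convex combination of $\bar r$ and a number in $[0,1]$, with weight $K_m\mu(x)/L_m\mu(x)$ on $\bar r$. Lemma 2.1(3) gives the second bound. □

## 2.3 Consistency of a single histogram

Take $X\sim\mu$ independent of $\Pi$, and let $M_t$ be the $\mu$-average of $r$ over $A_t(X)$. Then $M_t=\mathbb E[r(X)\mid\mathcal F_t]$. Here $\mathcal F_t$ is generated by the cuts $H$ up to time $t$ and their indicators $\mathbb 1_H(X)$.

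**Lemma 2.3.** $h(t):=\mathbb E|M_t-r(X)|\to0$ *as* $t\to\infty$.

*Proof.* For fixed $z$, the proportion of cuts separating $X$ from $z$ tends almost surely to $\rho(X,z)$. By (A), $r(X)$ is therefore measurable with respect to the completion of $\mathcal F_\infty$. The martingale convergence theorem finishes the proof. □

The same proof applies to exactly $m$ cuts. Conditionally on those cuts, the first part of the proof of Lemma 2.2 applies to the kernel "same cell". Thus a single histogram, and hence the ordinary forest, is consistent for every $G$ and $\mu$ whenever $m_n\to\infty$ and $m_n^d/n\to0$. The failures in Chapter 4 are caused by pooling alone.

# 3 Covariates with a density

Recall that the balls of $\rho$ may have very different shapes at different points and scales. In this chapter we show that (2.1) alone makes Lebesgue measure doubling with high probability, and we deduce consistency.

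## 3.1 A doubling property of Lebesgue measure

Call a probability measure $\lambda$ *doubling in probability* if
$$\lim_{B\to\infty}\ \sup_{t>0}\ \lambda\{L_t\lambda>B\,L_{2t}\lambda\}=0.$$

**Theorem 3.1.** *Let $\lambda$ be uniform on a convex body $\Omega\subset\mathbb R^d$. For every $G$ and all $t,\theta>0$, a $t$-pair of $\lambda$ satisfies*
$$\mathbb P\big(t\rho(X,Z)>\theta\big)\le(d+1)e^{-\theta/(d+1)}.$$
*In particular, $\lambda$ is doubling in probability.*

*Proof.* We slide $X$ a little towards $Z$. This changes the law of the pair only slightly, yet leaves little distance between the two points. (Contraction along segments is familiar from the measure contraction property; see Ohta, 2007.)

Fix $s\in(0,1)$ and put $W=(1-s)X+sZ$. For $w\in[x,z]$, equations (2.1) and (2.2) give
$$p(x,z)=\frac{L_t(x,w)L_t(w,z)}{L_t\lambda(x)}\le\frac{L_t(w,z)}{L_t\lambda(w)}=p(w,z).$$
For fixed $z\in\Omega$, the map $x\mapsto(1-s)x+sz$ sends $\Omega$ into itself and has Jacobian $(1-s)^d$. So $(W,Z)$ has density at most $(1-s)^{-d}p$, and
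$$\mathbb P(t\rho(X,Z)\le\theta)\ge(1-s)^d\,\mathbb P(t\rho(W,Z)\le\theta).\tag{3.1}$$

Next, fix $x\in\Omega$ and change variables in $z$, with Jacobian $s^d$. By (2.1),
$$\mathbb E\big[e^{t\rho(W,Z)}\mid X=x\big]=\frac1{L_t\lambda(x)}\int L_t\big(x,(1-s)x+sz\big)\,\lambda(dz)\le s^{-d}.$$
Markov's inequality and (3.1) give
$$\mathbb P(t\rho(X,Z)>\theta)\le ds+s^{-d}e^{-\theta}.$$
Taking $s=e^{-\theta/(d+1)}$ proves the tail bound.

Finally,
$$\frac{L_{2t}\lambda(x)}{L_t\lambda(x)}=\mathbb E\big[e^{-t\rho(X,Z)}\mid X=x\big]\ge e^{-\theta}\,\mathbb P(t\rho(X,Z)\le\theta\mid X=x).$$
By Markov's inequality again, $\lambda\{L_t\lambda>2e^\theta L_{2t}\lambda\}\le2(d+1)e^{-\theta/(d+1)}$. □

**Special case $d=1$.** Here every probability measure $\lambda$ is doubling in probability. By (2.1), $\rho(x,z)=|\Gamma(x)-\Gamma(z)|$ for a monotone function $\Gamma$. Let $\pi_i$ be the $\lambda$-mass of $\{i\le t\Gamma<i+1\}$. On this set,
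$$L_{2t}\lambda\ge e^{-2}\pi_i,\qquad L_t\lambda\le\sum_je^{1-|i-j|}\pi_j.$$
Hence $\int(L_t\lambda/L_{2t}\lambda)\,d\lambda\le e^3\sum_{l\in\mathbb Z}e^{-|l|}$ for all $t$.

## 3.2 Consistency of the regression and density estimates

The next lemma follows the usual scheme of a uniform bound and a dense class, as in Stone (1977). Its measures are regarded as measures on $\mathcal B_G$.

**Lemma 3.2.** *Let $\lambda$ be doubling in probability. Let $\sigma$ be a finite signed measure, and let $\sigma'$ be the density of its absolutely continuous part with respect to $\lambda$. Then $L_t\sigma/L_t\lambda\to\sigma'$ in $\lambda$-measure as $t\to\infty$.*

*Proof.* Write $\|\sigma\|$ for the total variation. Since $L_{2t}(x,z)=L_t(x,z)^2$, inequality (2.2) gives
$$\int\frac{L_{2t}|\sigma|}{L_t\lambda}\,d\lambda\le\iint\frac{L_t(x,z)}{L_t\lambda(z)}\,\lambda(dx)\,|\sigma|(dz)=\|\sigma\|.$$
Therefore, for all $B,\delta>0$,
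$$\lambda\Big\{\frac{|L_{2t}\sigma|}{L_{2t}\lambda}>\delta\Big\}\le\lambda\{L_t\lambda>BL_{2t}\lambda\}+\frac{B\|\sigma\|}\delta.$$
Also $\lambda\{|\sigma'|>\delta\}\le\|\sigma\|/\delta$. So the measures for which the lemma holds form a linear space that is closed in total variation. It contains the following two classes.

First, let $\sigma=g\lambda$, with $g$ bounded and Lipschitz for $\rho$. Then
$$\int|L_t\sigma/L_t\lambda-g|\,d\lambda\le\operatorname{Lip}(g)\,D(t)/t\to0$$
by Lemma 2.1(2).

Second, let $\sigma$ be carried by a $\rho$-closed set $F$ with $\lambda(F)=0$. Then $|L_t\sigma(x)|\le\|\sigma\|e^{-t\rho(x,F)}$, where $\rho(x,F)>0$ for $\lambda$-almost every $x$. By Lemma 2.1(1), $(1+t)^{-d}/L_t\lambda$ is bounded in $\lambda$-probability. So $L_t\sigma/L_t\lambda\to0$ in $\lambda$-measure.

On a pseudometric space, finite Borel measures are inner regular for closed sets, and bounded Lipschitz functions are dense in $L^1$. By the Lebesgue decomposition, the two classes span a dense subspace. □

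**Theorem 3.3.** *Assume (A), and suppose that $X$ has a Lebesgue density or that $d=1$. Then, for every cut distribution $G$, we have $R(m)\to0$. Every sequence with $m_n\to\infty$ and $m_n^d/n\to0$ is consistent.*

*Proof.* By Lemma 2.2 it suffices to show that $\beta(t)\to0$. If $d=1$, apply Lemma 3.2 with $\lambda=\mu$ and $\sigma=r\mu$, and use bounded convergence.

Suppose that $X$ has a density, and let $\lambda$ be uniform on a Euclidean ball $\Omega$. Theorem 3.1 and Lemma 3.2 give
$$L_t\mu/L_t\lambda\to\mu',\qquad L_t(r\mu)/L_t\lambda\to r\mu'$$
in $\lambda$-measure. The second limit uses the $\mathcal B_G$-measurability of $r$. So $T_t\to r$ in $\lambda$-measure on $\{\mu'>0\}$.

On $\mathcal B_G$, the measure $\mu(\cdot\cap\Omega)$ is at most $\mu$ and is absolutely continuous with respect to $\lambda$. It is therefore carried by $\{\mu'>0\}$, and $\int_\Omega|T_t-r|\,d\mu\to0$. Thus $\limsup_t\beta(t)\le\mu(\Omega^c)$. Let $\Omega$ increase to $\mathbb R^d$. □

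**Directional data.** The conclusion also holds if $X$ has a density on the unit sphere and the cuts pass through the origin. To see this, multiply each covariate by an independent radius, uniform on $[1,2]$. The new covariate has a Lebesgue density, and neither the estimate nor its risk changes.

Ruhi's density estimate is normalized by the density of $G$. For general $G$, we use the integral of the kernel instead.

**Corollary 3.4.** *Let $X$ have a density $f$ supported in a convex body $\Omega$ on which $\rho$ is a metric. If $m=m_n\to\infty$ and $m^d/n\to0$, then*
$$f_n(x)=\frac{n^{-1}\sum_iK_m(x,X_i)}{\int_\Omega K_m(x,z)\,dz}\longrightarrow f(x)$$
*in probability, jointly in the sample and an independent uniform point $x\in\Omega$.*

*Proof.* Let $\lambda$ be uniform on $\Omega$. Lemma 3.2 gives $L_m\mu/L_m\lambda\to|\Omega|f$ in $\lambda$-measure. By Lemma 2.1(3), we may replace $L_m\lambda$ by $K_m\lambda$, and on $\{f>0\}$ we may replace $L_m\mu$ by $K_m\mu$. On $\{f=0\}$ we use $K_m\mu\le L_m\mu$. Hence $\mathbb Ef_n\to f$ in $\lambda$-measure. Finally,
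$$\operatorname{Var}f_n(x)\le\frac{\mathbb Ef_n(x)}{n|\Omega|K_m\lambda(x)},$$
which tends to zero in $\lambda$-measure by Lemma 2.1(1). □

# 4 General covariate distribution

In Chapter 3, a density for $X$ made every large $m$ acceptable. We now allow any $\mu$. We first bound the number of dyadic blocks on which the bias is large, and then construct a cut distribution that attains the bound.

## 4.1 An upper bound on the number of exceptional blocks

Lemma 2.1(2) is a form of the familiar fact that polynomial growth makes most scales doubling. We combine it with the martingale $M_t$, which supplies the factor $\log J$.

**Theorem 4.1.** *Assume (A). For every $G$, every $\mu$ and every $\eta>0$,*
$$\limsup_{J\to\infty}\ \frac{\log J}J\ \#\Big\{j\le J:\max_{m\in\Delta_j}R(m)>\eta\Big\}\le\frac{9d}\eta.$$

*Proof.* We first show that, for $0<s<t$ and $\theta>0$,
$$\beta(t)\le h(s)+e^\theta\,\mathbb E|M_t-M_s|+D(t)\Big(\frac1\theta+\frac st\Big).\tag{4.1}$$

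Let $(X,Z)$ be a $t$-pair of $\mu$, independent of $\Pi$. Abbreviate $\rho=\rho(X,Z)$, and put
$$V_u=e^{u\rho}\,\mathbb 1\{Z\in A_u(X)\},\qquad u\ge0.$$
Given $(X,Z)$, this is a martingale of mean one in the filtration of $\Pi$. Integrating out $Z$ gives
$$\mathbb E[V_tM_t\mid X=x]=\frac{\mathbb E\int_{A_t(x)}r\,d\mu}{L_t\mu(x)}=T_t(x).$$
Consequently,
$$\beta(t)\le\mathbb E\big[V_t|M_t-M_s|\big]+\mathbb E\big[V_t|M_s-r(X)|\big].$$

Split the first term according to whether $t\rho\le\theta$. On this event, $V_t\le e^\theta$. On its complement, use $|M_t-M_s|\le1$ and $\mathbb E[V_t\mid X,Z]=1$. By Markov's inequality, the first term is at most $e^\theta\mathbb E|M_t-M_s|+D(t)/\theta$.

In the second term, the martingale property lets us replace $V_t$ by $V_s$. That term is then at most
$$h(s)+\mathbb E(V_s-1)_+=h(s)+\mathbb E(1-e^{-s\rho})\le h(s)+\frac stD(t).$$
This proves (4.1).

Now let $t_j$ maximize $R$ on $\Delta_j$. Apply (4.1) with $t=t_j$, $s=t_j/J$ and $\theta=\frac13\log J$. Each positive number lies in at most $2+\log_2J$ of the intervals $(t_j/J,t_j]$. Martingale increments are orthogonal and $0\le M_t\le1$, so
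$$\sum_{j\le J}\mathbb E(M_{t_j}-M_{t_j/J})^2\le2+\log_2J.$$
By the Cauchy–Schwarz inequality and Lemma 2.1(2), the last two terms of (4.1), summed over $j\le J$, are at most
$$J^{5/6}\sqrt{2+\log_2J}+4d\log(1+2^J)\Big(\frac3{\log J}+\frac1J\Big)=(12\log2+o(1))\frac{dJ}{\log J}.$$

By Lemmas 2.2 and 2.3, both $|R(t_j)-\beta(t_j)|$ and $h(t_j/J)$ tend to zero uniformly for $\sqrt J\le j\le J$. So each such $j$ with $R(t_j)>\eta$ contributes at least $\eta-o(1)$ to the sum just bounded. The indices below $\sqrt J$ are negligible, and $12\log2<9$. □

## 4.2 A cut distribution attaining the bound

Let $d\ge2$. We identify $s\in[0,1]$ with the point $(s,s^2,0,\dots,0)$. All covariates will lie on this arc of a parabola. The half-space
$$\{x:x_2-(a+a')x_1+aa'\le0\}\tag{4.2}$$
meets the arc exactly in the interval $[a,a']$.

### 4.2.1 A tree of intervals

Call a finite or infinite sequence of integers $b_1,b_2,\dots$ *admissible* if
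$$b_k\ge100k\log(k+1),\qquad b_{k+1}\ge b_k+3.$$
A *word* is a sequence of letters $(b_k,i_k)$ such that $(b_k)$ is admissible and $1\le i_k\le(k+1)^{12}$. Put
$$N_0=1,\qquad N_k=\prod_{j\le k}(j+1)^{12}.$$

We attach a closed interval $I_v$ to every finite word $v$, starting with $I_\varnothing=[0,1]$. All intervals have positive length. Given $I_u$ for a word $u$ of length $k-1$, make the following choices.

1. For each permitted next value $b$, choose a closed interval $C_{u,b}\subset I_u$ of length at most $2^{-b}$. Take these intervals pairwise disjoint.
2. In $C_{u,b}$, choose a point $a_{u,b}$, called a *hub*. Also choose $(k+1)^{12}$ disjoint closed subintervals $I_v^*$ that avoid the hub, one for each word $v=(u,(b,i))$.
3. Choose $I_v$ in the interior of $I_v^*$.

An infinite word determines a point, called an *end*, by intersecting its nested intervals. An end lies in $I_v$ if $v$ is a prefix of its word, and outside $I_v^*$ otherwise. The hub $a_{u,b}$ lies in $I_v$ if $v$ is a prefix of $u$, and outside $I_v^*$ otherwise.

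For nonempty $v$, consider (4.2) with one endpoint in each component of $\operatorname{int}I_v^*\setminus I_v$. This cut contains $I_v$ and misses the part of the arc outside $I_v^*$. By compactness, so do all sufficiently close cuts. Let $U_v$ be the uniform distribution on such an open neighborhood.

### 4.2.2 The distribution $G^*$

Give a word $v$ of length $k\ge1$ the weight
$$\omega_v=3\log(k+1)\,2^{-b_k}.$$
At most $N_kb^{k-1}$ words of length $k$ have $b_k=b$, and each has weight at most $b2^{-b}$. For $b\ge100k\log(k+1)$ we have
$$N_k\le(k+1)^{12k}\le2^{b/4},\qquad b^k\le2^{b/4}.\tag{4.3}$$
The last inequality holds at $b=100k\log(k+1)$, where $b\le(k+1)^9$, and it persists because $b/\log b$ increases. Therefore
$$\omega:=\sum_v\omega_v\le\sum_{k\ge1}\sum_{b\ge69k}2^{-b/2}<1.$$

Let $G_0$ have a uniform direction and an independent standard normal offset, and define
$$G^*=\sum_v\omega_vU_v+(1-\omega)G_0.$$
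This distribution has an everywhere positive density. Its pseudometric is thus a metric, and (A) holds whenever $0\le Y\le1$.

For ends or hubs $x,z$, let $\rho_1(x,z)$ be the sum of $\omega_v$ over the words $v$ for which $I_v$ contains exactly one of the two points. The contribution of $G_0$ to $\rho$ is at most $(2\pi)^{-1/2}$ times Euclidean distance, and the parametrization of the arc is $\sqrt5$-Lipschitz. Hence, with $|x-z|$ measured in $[0,1]$,
$$\rho_1(x,z)\le\rho(x,z)\le\rho_1(x,z)+|x-z|.\tag{4.4}$$

### 4.2.3 The data distributions

An infinite admissible sequence $(b_k)$ determines two probability measures.

- The measure $\nu$ is the law of the end with letters $(b_k,i_k)$, where the $i_k$ are independent and uniform.
- The measure $\alpha$ divides mass $1/(k(k+1))$ equally among the $N_{k-1}$ hubs $a_{u,b_k}$ for which $u$ uses $b_1,\dots,b_{k-1}$, for every $k\ge1$.

Given $q$ infinite admissible sequences $(b_k^{(l)})$ with distinct first terms, put
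$$\mu=\frac1{2q}\sum_{l=1}^q(\nu_l+\alpha_l),\qquad Y=\mathbb 1\{X\text{ is not a hub}\}.\tag{4.5}$$

**Proposition 4.2.** *For $G^*$ and the distribution (4.5),*
$$R_n(m)\ge\frac{1-o(1)}{2q}\qquad\text{as }k\to\infty,$$
*uniformly over $l\le q$, $m\in\Delta_{b_k^{(l)}}$ and $n\ge N_k$.*

*Proof.* Fix $l$ and omit it from $b_k^{(l)}$. Put
$$\omega_j=3\log(j+1)2^{-b_j},\qquad\tau_j=\sum_{i\ge j}\omega_i.$$
Since $\log(k+s+1)\le(s+1)\log(k+1)$, admissibility gives $\tau_k\le\omega_k\sum_{s\ge0}(s+1)8^{-s}=\frac{64}{49}\omega_k$. Thus, for $m\in\Delta_{b_k}$,
$$3\log(k+1)\le m\tau_k\le9\log(k+1).\tag{4.6}$$

Let $x$ be an end built from $(b_j)$. Let $u$ consist of its first $k-1$ letters, and put $a=a_{u,b_k}$. We show that this one hub outweighs all the ends.

*The weight of the hub.* We have $\rho_1(x,a)=\tau_k$ and $|x-a|\le2^{-b_k}$. By (4.4), $m\rho(x,a)\le m\tau_k+2$. Also $m\rho(x,a)^2\to0$, by (4.6) and $m\ge2^{69k}$. For large $k$, inequality (2.3) therefore gives
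$$\mu\{a\}K_m(x,a)\ge\frac{e^{-m\tau_k}}{4e^2q\,k(k+1)N_{k-1}}.\tag{4.7}$$

*The weight of the ends.* An end $z\sim\nu_l$ shares the first $k$ letters of $x$ with probability $1/N_k$. It first differs from $x$ at letter $j\le k$ with probability at most $1/N_{j-1}$, and in that case $\rho(x,z)\ge2\tau_j$. Hence
$$K_m\nu_l(x)\le\frac1{N_k}+\sum_{j=1}^k\frac{e^{-2m\tau_j}}{N_{j-1}}.$$
For $j<k$ we have $m\omega_j\ge24\log(j+1)$. The ratio of term $j$ of the sum to term $j+1$ is therefore $(j+1)^{12}e^{-2m\omega_j}\le\frac12$. So the sum is at most twice its last term.

Ends built from the other sequences are at distance at least $\omega_1$ from $x$. It follows that
$$K_m(r\mu)(x)\le\frac{(k+1)^{-12}+2e^{-2m\tau_k}}{2qN_{k-1}}+\frac12e^{-m\omega_1}.$$
Divide by (4.7). Using (4.6), and $N_k\le m$ from (4.3), we obtain
$$\frac{K_m(r\mu)(x)}{\mu\{a\}K_m(x,a)}\le\frac{6e^2}{k+1}+2e^2q\,me^{-m\omega_1}=:\delta,$$
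and $\delta\to0$ as $k\to\infty$.

*The finite sample.* For $n\ge N_k$ we have $n\mu\{a\}\ge(k+1)^{10}/(2q)$. By Chebyshev's inequality, at least $n\mu\{a\}/2$ covariates equal $a$, except with probability at most $4/(n\mu\{a\})$. On that event,
$$r_{n,m}(x)\le\frac{2\sum_iY_iK_m(x,X_i)}{n\mu\{a\}K_m(x,a)}.$$
Thus $\mathbb Er_{n,m}(x)\le2\delta+8q(k+1)^{-10}$. But $r(x)=1$, and the ends under consideration have total mass $1/(2q)$. □

## 4.3 Finding the exceptional sets

**Theorem 4.3.** *Let $d\ge2$, and let $S$ be an infinite set of positive integers. The following are equivalent.*

1. *For some $G$ and some distribution of $(X,Y)$ satisfying (A),* $\liminf_{m\in S,\,m\to\infty}R(m)>0$.
2. *The same holds for the fixed distribution $G^*$, with $X$ on a parabola and $Y\in\{0,1\}$ a function of $X$.*
3. $\#\{j\le J:S\cap\Delta_j\ne\varnothing\}=O(J/\log J)$.

*Proof.* Clearly (2) implies (1), and Theorem 4.1 shows that (1) implies (3).

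Assume (3), and let $s_1<s_2<\cdots$ be the indices of the blocks that meet $S$. For $i\ge2$ we have $s_i\ge i$ and $i\le Cs_i/\log s_i$, with $C$ a constant. Hence $s_i\ge C^{-1}i\log i$.

Choose an integer $q\ge\max\{3,100C\}$. The sequences
$$b_k^{(l)}=s_{qk+l},\qquad l=1,\dots,q,$$
are admissible and have distinct first terms. Together they contain every $s_i$ with $i>q$. Letting $n\to\infty$ in Proposition 4.2 gives (2), with lower limit at least $1/(2q)$. □

The dependence on $\eta$ in Theorem 4.1 is also of the right order when $d\ge2$. Take $b_k^{(l)}=\lceil100k\log(k+1)\rceil+qk+l$ and $\eta=1/(3q)$. Proposition 4.2 then gives at least $(1-o(1))J/(300\eta\log J)$ blocks among the first $J$ on which the bias exceeds $\eta$.

## 4.4 Choice of the number of cuts

**Corollary 4.4.** *Let $d\ge2$ and $G=G^*$. For every deterministic sequence $(m_n)$, there is a distribution of $(X,Y)$, with $Y\in\{0,1\}$ a function of $X$, for which $(m_n)$ is inconsistent. If $(m_n)$ is unbounded, the distribution can be chosen so that $\limsup_nR_n(m_n)\ge\frac12$.*

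*Proof.* If $(m_n)$ is unbounded, choose increasing $n_k\ge N_k$ so that the block indices of the numbers $m_{n_k}$ form an admissible sequence. Apply Proposition 4.2 with $q=1$.

If $(m_n)$ is bounded, some value $m$ occurs infinitely often. Let $X$ be uniform on two points, and let $Y$ be the indicator of one of them. Since $G^*$ has a positive density, $K_m>0$ everywhere, and so $R(m)>0$. □

Although no fixed sequence is safe, the exceptional blocks are rare enough to be averaged out or avoided.

**Corollary 4.5.** *Assume (A), with $d$, $G$ and $\mu$ arbitrary. Let $J_n\to\infty$ and $2^{dJ_n}/n\to0$. Both of the following estimates are consistent:*

1. *the average $J_n^{-1}\sum_{j=1}^{J_n}r_{n,2^j}$;*
2. *the estimate $\hat r$ among $r_{n,2},r_{n,4},\dots,r_{n,2^{J_n}}$ with the least squared error on an independent validation sample of size $n$.*

*Proof.* Since $R\le1$, Theorem 4.1 gives $J^{-1}\sum_{j\le J}R(2^j)\to0$. By Lemma 2.2,
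$$J_n^{-1}\sum_{j\le J_n}R_n(2^j)\to0.$$
The triangle inequality proves (1). For (2), condition on the training sample and apply Hoeffding's maximal inequality to the $J_n$ validation errors. This gives
$$\mathbb E\int(\hat r-r)^2d\mu\le\min_{j\le J_n}R_n(2^j)+2\sqrt{\frac{\log(2J_n)}{2n}}\to0.\qquad\square$$

# 5 Conclusion and Future work

Under (A), absolute continuity of the cut distribution is unnecessary for consistency of the pooled estimate. From dimension two on, it is also insufficient. A density for the covariate is sufficient for every cut distribution. Without one, pooling can spoil histograms that are individually consistent. It can do so on the order of $J/\log J$ of the first $J$ dyadic blocks, and on no more.

Our results concern the infinite forest and convergence averaged over the query point. The following questions remain open:

- whether Theorem 3.3 holds with convergence at almost every point;
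- whether it holds in mean square for unbounded, square integrable responses;
- how many pooled histograms are needed before the failure in Corollary 4.4 appears.
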